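# Learning to Suggest Breaks from a Single User: Near-Optimal Rates under Lotka-Volterra Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that suggests breaks must decide how often to do so. The usual method is to assign fixed break rates and measure the resulting engagement. We show that in the continuous-time Lotka-Volterra model of engagement, it is much faster to time a user's return. We consider a user with bounded parameters and any number of non-interacting latent interests, observed only through Poisson visit times. Equilibrium engagement is then a nonparametric function of the break rate and can have many peaks. Our algorithm finds an $\varepsilon$-optimal rate from one trajectory of length $\tilde O(1/\varepsilon)$, whatever the number of interests. Experiments that sample only equilibria need time $\Omega(\varepsilon^{-5/2})$ in the worst case over this class. We also prove that no time-varying schedule gains more than $O(\log T)$ visits over the best constant rate, which gives the algorithm regret $\tilde O(\sqrt T)$ against all schedules. Both learning rates are optimal up to logarithms, already for two interests.

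## 1. Introduction

Recommendations use up the interest that makes people return for more. Saig & Rosenfeld (2023) formalized this as a predator-prey system, in which engagement feeds on a renewable stock of interest. They showed that replacing some recommendations with breaks can raise long-term engagement. To choose a break rate, they assign fixed rates to groups of users, predict each user's response, and fit a two-parameter equilibrium curve.

Their work leaves three questions. How much is lost by keeping the break rate constant? Can one learn under richer dynamics, where a two-parameter curve no longer fits? And how much experimentation is necessary? They pose the first two as future work. The third arises because a user held at one break rate reveals only one point of her curve.

We answer these questions for the continuous-time model with arbitrarily many non-interacting interests, bounded parameters, and Poisson observations. Our main finding is that two break rates can be compared without running either of them. Write $q=1/(1-p)$ for the number of visits per recommendation when breaks have probability $p$. Suppose that $q$ has been nondecreasing, that its average so far is $a$, and that the user is active. To compare $a$ with some $y>a$:

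> Set $q=a+y$ until the running average of $q$ reaches $y$. Prefer $y$ if the user visits during the second half of this period, and prefer $a$ otherwise.

After a warm-up of length $\tau$, and provided earlier switches were also made while the user was active, this test is accurate to $O(\log\tau/\tau)$. Counting visits at a fixed break rate has error of order $1/\sqrt\tau$. Moreover, $\sqrt\tau$ such tests fit into one pass of length $O(\tau)$. A knockout tournament built on them gives the following worst-case rates, with upper bounds that do not depend on the number of interests.

| Task | Upper bound | Lower bound |
|---|---|---|
| Time to find an $\varepsilon$-optimal rate | $O(\varepsilon^{-1}\log^3(1/\varepsilon))$ | $\Omega(\varepsilon^{-1})$, two interests |
| The same, sampling only equilibria | | $\Omega(\varepsilon^{-5/2})$, many interests |
| Regret against all schedules | $O(\sqrt T\log^{3/2}T)$ | $\Omega(\sqrt T)$, two interests |

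The algorithm uses no other users and never observes the interests. Time spent letting the user recover is included in its cost.

### 1.1 Broader Perspective

Experimenters usually treat carryover from earlier treatments as a nuisance. Here it is the source of precision. Depleted interest keeps an accurate record of past consumption, and the time of the next visit reads that record. The cost is that the user must sometimes stay away, and we prove that on our hard instances this cost is unavoidable.

### 1.2 Related Work

**Breaks and fatigue.** Saig & Rosenfeld (2023) is the closest work. Their guarantee permits misspecification, but it compares with stationary policies and contains a modeling error that more data do not remove. Other models of fatigue and recovery appear in Kleinberg & Immorlica (2018), Mintz et al. (2020), Leqi et al. (2021) and Pulick et al. (2026). Regret bounds for nonlinear control such as Kakade et al. (2020) use observed states and episodic resets. Our hidden state has arbitrary dimension and no uniform mixing time.

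**Optimizing unknown curves.** Our equilibrium curve has the form of revenue under convex demand. For twice-smooth demand with multimodal revenue, the minimax regret exponent is $3/5$ (Wang et al., 2021; see Gong et al., 2026, for contextual models). Proposition 5.4 adapts the standard bump construction of that literature. Wager & Xu (2021) also use model structure to outperform black-box experiments, by varying treatments across a population. Knockout tournaments are a classical way to select from comparisons (Feige et al., 1994).

**Lotka-Volterra dynamics.** Our model is the one-consumer case of MacArthur (1970). For one interest, Theorem 3.2 is essentially the classical maximum sustainable yield argument. Harvesting several species with a common effort is studied by Clark (1976) and Mesterton-Gibbons (1987). Our proofs draw on Volterra's principle that time averages satisfy the equilibrium equations (Hofbauer & Sigmund, 1998), on the running-maximum formula for reflection (Skorokhod, 1961), and on the delayed return of a nearly extinct population (De Maesschalck & Schecter, 2016). We know of no earlier use of these effects for optimal-rate learning.

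## 2. Problem Setting

**Dynamics.** A user has a visit rate $\lambda(t)$ and interests $z_1(t),\dots,z_n(t)\in(0,1]$. The platform suggests a break with probability $p(t)$. With $u=1-p$,

$$
\lambda'=\lambda\Big(-\alpha+u\sum_j\beta_jz_j\Big),\qquad z_j'=z_j\big(\gamma_j(1-z_j)-\delta_ju\lambda\big). \tag{1}
$$

For $n=1$ this is the continuous model of Saig & Rosenfeld. We write

$$q=1/u,\qquad h=u\lambda,\qquad B=\sum_j\beta_jz_j,\qquad \beta=\sum_j\beta_j,\qquad c_j=\gamma_j/\delta_j .$$

Thus $h$ is the consumption rate, and $c_j$ is the consumption rate that exhausts interest $j$.

**Users.** Fix a known $\kappa\ge2$. The class $\Theta_\kappa$ contains all users, with any $n$ and any $\beta_j\ge0$, such that

$$\alpha,\gamma_j,\delta_j,\lambda(0)\in[1/\kappa,\kappa],\qquad z_j(0)\ge1/\kappa,\qquad 1+1/\kappa\le\beta/\alpha\le\kappa .$$

The letters $C$ and $c$ denote positive constants that depend only on $\kappa$ and may change between occurrences.

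**Observations and regret.** The platform sees only visit times, which form a point process with intensity $\lambda(t)$. Individual visits affect (1) only through the platform's decisions. A policy chooses $u(t)$ predictably from past visits and private randomness. Let $\mathrm{OPT}_T$ be the supremum of $\int_0^T\lambda$ over all measurable schedules $u:[0,T]\to[0,1]$. This bounds the expected number of visits under every policy, even one that knows the user. The regret is

$$\mathrm{Reg}_T=\mathrm{OPT}_T-\mathbb E\int_0^T\lambda .$$

## 3. Equilibria and Optimal Schedules

### 3.1 Equilibrium Curves

At constant consumption $h$, interest $j$ settles at $(1-h/c_j)_+$. Define

$$D(h)=\sum_j\beta_j(1-h/c_j)_+,\qquad G(q)=\min\{h\ge0:D(h)\le\alpha q\},\qquad R(q)=qG(q).$$

At constant $q$, equilibrium consumption is $G(q)$ and equilibrium engagement is $R(q)$. Put $R^*=\max_{q\ge1}R(q)$, and call $q$ *$\varepsilon$-optimal* if $R(q)\ge R^*-\varepsilon$.

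**Lemma 3.1.** *For every user in $\Theta_\kappa$:*

1. *Under any schedule, $\lambda\le U$, where $U\ge\kappa^2$ depends only on $\kappa$.*
2. *$G$ is convex, nonincreasing, at most $\kappa^2$, and $C$-Lipschitz on $[1/2,\infty)$. It vanishes on $[\kappa,\infty)$, and $G(1)\ge c$.*

The proof is in Appendix B.1. With one interest, $R$ is a truncated parabola. With many interests it can have arbitrarily many peaks.

### 3.2 Stationary Policies Suffice

One might hope to profit from several peaks by alternating between light and heavy consumption. In model (1), the possible gain is at most logarithmic.

**Theorem 3.2.** *For every user in $\Theta_\kappa$ and every $T\ge2$,*
$$TR^*-C\le\mathrm{OPT}_T\le TR^*+C\log T .$$
*A constant break rate achieves the lower bound.*

The proof, in Appendix B.2, compares cumulative consumption with its greatest convex minorant. This one comparison works for all interests at once.

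## 4. Learning from Return Times

### 4.1 Comparing Two Rates

We first explain the test informally. Let

$$H(t)=\int_0^th,\qquad Q(t)=\int_0^tq,\qquad \bar q(t)=Q(t)/t,\qquad \phi(t)=tG(\bar q(t)).$$

Suppose that $q$ only increases, and only while the user is active. We will show that, up to logarithmic errors, $H\ge\phi$ always and $H=\phi$ at every visit. Running averages therefore lie on the equilibrium curve even when the state is far from equilibrium.

Let $\bar q(t)=a$ and set $q=a+y$. The average reaches $y$ at time $t_y=ty/a$, so

$$\phi(t)=\frac ta R(a),\qquad \phi(t_y)=\frac ta R(y).$$

Between these times $\phi$ is convex. If $y$ is clearly worse, $\phi$ is below past consumption in the second half of the period, and the user stays away. If $y$ is better by $\varepsilon$, she must make about $\varepsilon t$ further visits. It is easy to tell $\varepsilon t$ visits from none once $\varepsilon t$ is logarithmically large.

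### 4.2 From Comparisons to a Policy

The algorithm has a time scale $\tau$ and large constants $M,M',M''$, chosen in this order.

**Algorithm 1.** Start with the candidates $\{1+i/\sqrt\tau:i=0,1,\dots\}\cap[1,\kappa]$. While at least two remain, run the following round.

1. **Recover.** Set $p=1$ for time $M'\tau$. Then set $p=0$ until the next visit. Restart the clock, $H$ and $Q$ at that visit.
2. **Warm up.** Hold $q$ at the smallest candidate until time $\tau$.
3. **Duel.** At the current time $t$, let $a=\bar q(t)$, and let $y$ be the smallest candidate above $a$. If there is none, go to step 4. Otherwise set $q=a+y$ until $t_y=ty/a$.
   - If a visit occurs in $((t+t_y)/2,\,t_y]$, the winner is $y$. Repeat step 3.
   - Otherwise the winner is $a$. Keep $q$ unchanged until the next visit, and then repeat step 3. If time $Mt$ comes first, *time out* and go to step 4.
4. **Select.** The new candidates are the winners of the odd-numbered duels and of the last duel.

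When one candidate $\hat q$ remains, perform step 1 once more and then hold $q=\hat q$. If this has not happened by total time $M''\tau\log\tau$, stop and hold $\hat q=1$.

The algorithm estimates no parameters. Note that a winner need not have been a candidate.

## 5. Theoretical Guarantees

Our main result bounds both the cost of finding a good rate and the total regret.

**Theorem 5.1.** *The constants of Algorithm 1 can be chosen from $\kappa$ alone so that the following holds for every user in $\Theta_\kappa$ and every $\tau\ge C$. The experiment lasts at most $C\tau\log\tau$, and with probability at least $1-C/\tau^2$,*
$$R^*-R(\hat q)\le\frac{C\log^2\tau}{\tau}.$$
*For $T\ge C$, the choice $\tau=\sqrt{T\log T}$ gives $\mathrm{Reg}_T\le C\sqrt T\log^{3/2}T$.*

Taking $\tau=C\varepsilon^{-1}\log^2(1/\varepsilon)$ gives the time bound in the introduction.

**Perturbed dynamics.** The analysis uses only the integrated form of (1). Suppose that $\lambda$ and the $z_j$ are positive, continuous, adapted processes bounded by $U$, with parameters and initial values as in $\Theta_\kappa$, and that visits have intensity $\lambda$. Write $\ell=\log\lambda$. Let $E$ be the least number such that, on every interval $[s,t]$ of the experiment and for every $j$,

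$$
\ell(t)-\ell(s)=\int_s^t(uB-\alpha)\pm E,\qquad \log\frac{z_j(t)}{z_j(s)}=\gamma_j\int_s^t\Big(1-z_j-\frac h{c_j}\Big)\pm E. \tag{2}
$$

Here $\pm E$ denotes an error of absolute value at most $E$. The exact model has $E=0$.

**Theorem 5.2.** *For perturbed dynamics and $\tau\ge C$, the same algorithm, without knowing $E$, satisfies with probability at least $1-C/\tau^2$*
$$R^*-R(\hat q)\le\frac{C(E+\log\tau)\log\tau}{\tau},$$
*where $R$ is the equilibrium curve of the unperturbed user.*

Noise that accumulates at the usual rate $E=\tilde O(\sqrt\tau)$ thus still leaves error $\tilde O(\tau^{-1/2})$, for any number of interests. Both theorems are proved in Appendices B.3 and B.4.

**Optimality.** The next result applies to every adaptive policy, however quickly it switches.

**Theorem 5.3.** *There is a family $\mathcal H\subset\Theta_{100}$ of users with two interests and $R^*\ge3/4$ such that:*

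1. *For $T\ge C$, every policy has $\mathrm{Reg}_T\ge c\sqrt T$ on some user in $\mathcal H$.*
2. *Suppose an experiment of duration $S\ge1$ outputs $\hat q$, and on every user in $\mathcal H$ it almost surely spends at most $K$ time units with $\lambda<1/4$. Then for some user in $\mathcal H$,*
$$\mathbb E[R^*-R(\hat q)]\ge\frac{c}{K+\sqrt S}.$$

One may always take $K=S$, so no experiment beats error of order $1/S$. Part 2 also shows that error much smaller than $1/\sqrt S$ requires long periods of low engagement. The proof is in Appendix B.5.

**Comparison with A/B tests.** An *equilibrium experiment* chooses $q(t)$ adaptively and observes visits at intensity $R(q(t))$. This models A/B testing with any number of arms and no charge for settling time.

**Proposition 5.4.** *Every equilibrium experiment of duration $S\ge1$ has $\mathbb E[R^*-R(\hat q)]\ge cS^{-2/5}$ on some user in $\Theta_{100}$ with $O(S^{1/5})$ interests.*

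The proof is in Appendix B.6.

## 6. Discussion

In this model, constant break rates are nearly the best policies to deploy, yet they are polynomially worse than time-varying rates as experiments. Once transients are used, a user with arbitrarily many interests has the same minimax rates, up to logarithms, as a user with two.

Our lower bounds use two interests, and we do not determine the optimal rates for exactly one. We also leave open interacting interests, the joint choice of content and breaks, and the discrete event-driven dynamics that Saig & Rosenfeld simulate.

## A. Ethics and Limitations

These are theorems about a model, and we have not tested them on people. In (1), an exponentially small visit rate or interest can recover. This is a known idealization of deterministic population models (Mollison, 1991), and Algorithm 1 relies on it. Real users may leave permanently, which Theorem 5.2 does not cover. Our constants are not optimized. Finally, the objective is engagement, and maximizing it need not maximize well-being.

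## B. Deferred Proofs

Write $I(t)=\int_0^tB$ and $F(t,x)=\sum_j\beta_j(t-x/c_j)_+=tD(x/t)$. The function $F$ is convex in $t$, and is nonincreasing and $C$-Lipschitz in $x$. Differential relations hold almost everywhere.

We use two standard facts about point processes (Brémaud, 1981). First, measuring time by $\int\lambda$ turns the visits into a unit-rate Poisson process. Second, if one policy faces predictable intensities $\lambda_+$ and $\lambda_-$, the relative entropy of the observations up to a bounded stopping time $\sigma$ is

$$
\mathrm{KL}=\mathbb E_+\int_0^\sigma\Big(\lambda_+\log\frac{\lambda_+}{\lambda_-}-\lambda_++\lambda_-\Big). \tag{3}
$$

By Pinsker's inequality, the total variation distance is at most $\sqrt{\mathrm{KL}/2}$.

### B.1 Basic Properties

**Proof of Lemma 3.1.** The function $V=\lambda+\sum_j\beta_jz_j/\delta_j$ satisfies

$$V'=-\alpha\lambda+\sum_j\beta_jc_jz_j(1-z_j)\le-\alpha V+C,$$

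which proves part 1.

On $[0,\max_jc_j]$, the convex function $D$ decreases strictly from $\beta$ to $0$. Thus $G$ is the inverse of $D/\alpha$, extended by zero beyond $\beta/\alpha$. It is convex and nonincreasing on $(0,\infty)$ with values in $[0,\kappa^2]$, so it is $2\kappa^2$-Lipschitz on $[1/2,\infty)$. Finally, $D(h)\ge\beta(1-\kappa^2h)$ gives $G(1)\ge c$. ∎

**Lemma B.1.** *Assume (2). For $s\le t$,*

$$
\int_s^tz_j\le\max_{r\in[s,t]}\Big\{r-s-\frac{H(r)-H(s)}{c_j}\Big\}+C(E+\log(2+t)). \tag{4}
$$

*If every $z_j(0)\ge e^{-\Lambda}$, where $\Lambda\ge0$, then*

$$
I(t)\ge F(t,H(t))-C(1+E+\Lambda). \tag{5}
$$

*Proof.* By (2),
$$\int_s^rz_j=r-s-\frac{H(r)-H(s)}{c_j}+\frac{\log z_j(s)-\log z_j(r)\pm E}{\gamma_j}.$$
For (4), take $r$ to be the last time in $[s,t]$ with $z_j(r)\ge1/(2+t)$. The integral after $r$ is at most one, as is the whole integral if there is no such time. For (5), use the identity on $[0,t]$, together with $\int z_j\ge0$, and sum. ∎

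**Lemma B.2.** *For $x\ge1$ and $\eta\ge0$:*

- *If $F(t,H(t))\le\alpha xt+\eta$, then $H(t)\ge tG(x)-C\eta$.*
- *If $F(t,H(t))\ge\alpha xt-\eta$, then $H(t)\le tG(x)+C\eta$.*

*Proof.* The first hypothesis gives $H(t)/t\ge G(x+\eta/(\alpha t))$. When $t\ge2\eta/\alpha$, the second gives $H(t)/t\le G(x-\eta/(\alpha t))$, because $D$ is strictly decreasing where it is positive. Now use the Lipschitz bound on $G$. When $t<2\eta/\alpha$, use $H(t)\le Ut$. ∎

In the exact model, hold $q\le\kappa$ constant from a state whose coordinates are all at least $e^{-\Lambda}$. Then $I(t)=\alpha qt+q(\ell(t)-\ell(0))\le\alpha qt+C(1+\Lambda)$. By (5) and Lemma B.2,

$$
\int_0^t\lambda=qH(t)\ge tR(q)-C(1+\Lambda)\qquad\text{for all }t. \tag{6}
$$

### B.2 Optimality of Stationary Policies

The lower bound in Theorem 3.2 follows from (6). For the upper bound, fix any schedule. Let $\check H$ be the greatest convex minorant of $H$ on $[0,T]$, and let $m=\check H'$. The function $m$ is nondecreasing, with values in $[0,U]$. Call $t$ a *contact point* if $H(t)=\check H(t)$. Both $0$ and $T$ are contact points.

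On the contact set, $h=m$ almost everywhere. On each complementary interval, $m$ is constant and $\int(h-m)=0$. Hence, between any two contact points,

$$
\int f(m)(h-m)=0\qquad\text{for every bounded Borel }f. \tag{7}
$$

**Lemma B.3.** *Let $Y(m)=mD(m)/\alpha$ and $\zeta_j=(1-m/c_j)_+$. Between any two contact points,*

$$
\int\lambda\le\int Y(m)-\sum_j\frac{\beta_jc_j}{\alpha}\int(z_j-\zeta_j)^2+C\log T. \tag{8}
$$

*Proof.* Since $\alpha\lambda=hB-\lambda'$, it suffices to show for each $j$ that

$$
\int hz_j\le\int m\zeta_j-c_j\int(z_j-\zeta_j)^2+C\log T. \tag{9}
$$

Split the interval into a first part, where $m<c_j$, and a second part, where $m\ge c_j$. Either may be empty. The splitting time is a contact point, because $m$ is locally constant off the contact set.

On the second part, the maximum in (4) is zero. Thus $\int z_j\le C\log T$. Since $\zeta_j=0$ there, (9) follows.

Let $t$ be either endpoint of the first part. For every $r\le t$,
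$$H(t)-H(r)\le\check H(t)-\check H(r)\le c_j(t-r).$$
Take $r$ to be the last time in $[0,t]$ with $z_j(r)\ge1/(\kappa T)$. Then $\log z_j(t)\ge\log z_j(r)-\gamma_j\int_r^tz_j\ge-C\log T$.

On the first part, (1) gives
$$hz_j=m\zeta_j+c_j(1-2\zeta_j)(z_j-\zeta_j)-c_j(z_j-\zeta_j)^2-z_j'/\delta_j,$$
$$z_j-\zeta_j=(m-h)/c_j-(\log z_j)'/\gamma_j .$$
Put $f=1-2\zeta_j$, which is nondecreasing and lies in $[-1,1]$. By (7) and integration by parts,
$$\gamma_j\int f\,(z_j-\zeta_j)=-\big[f\log z_j\big]+\int\log z_j\,df\le C\log T,$$
since $\log z_j\le0$. This proves (9). ∎

**Proof of Theorem 3.2.** Let $m_0=G(1)=R(1)$. Since $R(q)=Y(G(q))$, we have $R^*=\max_{[0,m_0]}Y$. On the initial interval where $m\le m_0$, (8) gives the required bound.

On the remaining interval, $\int m=\int h\le\int\lambda$. So (8) gives $\int(m-Y(m))\le C\log T$. Convexity of $D$, with $D(m_0)=\alpha$ and $D(U)=0$, gives
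$$m-Y(m)\ge m_0(m-m_0)/U\ge0 .$$
Therefore $\int(m-m_0)\le C\log T$. Applying (8) again yields $\int\lambda\le\int m+C\log T\le\int m_0+C\log T$. As $m_0\le R^*$, adding the two intervals completes the proof. ∎

### B.3 Analysis of One Round

Assume (2), and put $L=E+\log\tau$. We may assume $L\log\tau\le c\tau$ for a small $c$, since Theorem 5.2 is otherwise trivial. We work on the event that, during the first $\tau^2$ units of total time:

- **(V1)** $\lambda\ge\tau^{-4}$ at every visit.
- **(V2)** $\int\lambda\le4\log\tau$ over every open interval without visits.

The expected number of visits violating (V1) is at most $\tau^{-2}$. By the time change, (V2) fails with probability at most $(1+U\tau^2)\tau^{-4}$. So the event has probability at least $1-C/\tau^2$. All remaining arguments for the upper bounds are pathwise.

In this subsection we use the clock of one round. We assume that $\lambda(0),z_j(0)\ge e^{-CL}$, that the smallest candidate $x_1$ has $G(x_1)>0$, and that total time is at most $\tau^2$. Appendix B.4 verifies these assumptions.

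Both $a$ and $y$ increase from each duel to the next. Hence $q$ is nondecreasing in steps 2 and 3, with values in $[1,2\kappa]$.

**Lemma B.4 (Averaging).** *Throughout the round, $I(t)=F(t,H(t))\pm CL$.*

*Proof.* The lower bound is (5). For the upper bound it suffices to prove

$$
H(r)\ge(r/t)H(t)-CL\qquad(0\le r\le t). \tag{10}
$$

Indeed, the maximum in (4), with $s=0$, is then at most $(t-H(t)/c_j)_++CL$.

Let $g=H(t)/t$ and $e(r)=H(r)-gr$. Suppose that $e$ has minimum $-\Delta<0$ at $s$. If $g\le\tau^{-2}$, then $\Delta\le1$. Otherwise, replace $t$ by the first zero of $e$ after $s$. Then $\lambda(t)\ge g\ge\tau^{-2}$, since $e$ would otherwise be strictly decreasing near $t$.

Put $A=\alpha q(s)$. Monotonicity of $q$ and (2) give

$$
I(s)\le q(s)\int_0^suB\le As+CL,\qquad I(t)-I(s)\ge q(s)\int_s^tuB\ge A(t-s)-CL. \tag{11}
$$

On the other hand, (5) and $c_j\le U$ give

$$
I(s)\ge F(s,gs-\Delta)-CL\ge D(g)(s+\Delta/U)-CL. \tag{12}
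$$

Since $e'\le U$ and $e(t)=0$, we have $t-s\ge\Delta/U$. For $r\in[s,t]$ we also have $e(r)-e(s)\ge(\Delta-U(t-r))_+$. The expression maximized in (4) is therefore
$$(r-s)\Big(1-\frac g{c_j}\Big)-\frac{e(r)-e(s)}{c_j}\le\Big(1-\frac g{c_j}\Big)_+\Big(t-s-\frac\Delta U\Big).$$
Summing over $j$ gives

$$
I(t)-I(s)\le D(g)(t-s-\Delta/U)+CL. \tag{13}
$$

If $D(g)\ge A$, compare (12) with (11). If $D(g)<A$, compare (13) with (11). In both cases $A\Delta/U\le CL$, which proves (10). ∎

Define $\Psi(t)=F(t,H(t))-\alpha Q(t)$. By Lemma B.4 and (2), whenever $q$ is constant between $s$ and $r$,

$$
\Psi(r)-\Psi(s)=q\,(\ell(r)-\ell(s))\pm CL. \tag{14}
$$

**Lemma B.5 (Switches occur while the user is active).** *At the end of the warm-up, and at the end of each duel that does not time out, $\ell\ge-CL$. The constant does not depend on the number of earlier duels.*

*Proof.* Let $s$ be the last visit in $[0,\tau]$, recalling that time $0$ is a visit. By (V1) and (14), $|\Psi(s)|\le CL$. Lemma B.2 and (V2) give $H(\tau)\le\tau G(x_1)+CL$. Since $G(x_1)>0$, we have $D(G(x_1))=\alpha x_1$, so $\Psi(\tau)\ge-CL$. Now (14) gives $\ell(\tau)\ge-CL$.

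A duel won by $a$ that does not time out ends at a visit, so (V1) applies.

In a duel won by $y$, let $s$ be the last visit in $(t,t_y]$. Then $t_y-s\le s-t$. The function $\psi(r)=F(r,H(s))-\alpha Q(r)$ is convex on $[t,t_y]$. By (14) and (V1),
$$\psi(t)\le\Psi(t)\le\Psi(s)+CL=\psi(s)+CL .$$
Convexity gives $\psi(t_y)\ge\psi(s)-CL$. By (V2), $H(t_y)\le H(s)+CL$, so $\Psi(t_y)\ge\Psi(s)-CL$. Then (14) gives $\ell(t_y)\ge\ell(s)-CL\ge-CL$. This argument uses no bound at an earlier switch. ∎

**Lemma B.6.** *Throughout the round, $\phi\le H+CL$. At visits, and at the times in Lemma B.5, $\phi=H\pm CL$.*

*Proof.* Let $\tilde\ell(t)=\ell(0)+\int_0^t(uB-\alpha)=\ell(t)\pm E$. If $q$ jumps by $\Delta q_i$ at times $t_i$, summation by parts gives
$$I(t)-\alpha Q(t)=q(t)\tilde\ell(t)-q(0)\tilde\ell(0)-\sum_{t_i<t}\tilde\ell(t_i)\Delta q_i .$$
The jumps are positive and sum to at most $2\kappa$. Lemmas B.4 and B.5 therefore give $\Psi(t)=q(t)\ell(t)\pm CL$. We have $\ell\le\log U$ always, and $\ell\ge-CL$ at the stated times. Apply Lemma B.2 with $x=\bar q(t)$. ∎

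**Lemma B.7 (Duels are accurate).** *Suppose a duel starts at $t$, ends at $t^+$, and has winner $w$. Put $a^+=\bar q(t^+)$. Then*
$$R(x)\le R(w)+CL/\tau\qquad\text{for all }x\in\{a\}\cup[y,a^+].$$
*If $M$ is large enough and the duel times out, then $R(x)<R^*/2$ for all $x\ge a^+$.*

*Proof.* During the duel, $Q(r)=(a+y)r-yt$. Thus $Q(r)-(a/t)r^2=-(a/t)(r-t)(r-t_y)$, and so

$$
R(\bar q(r))=\frac{Q(r)}{r^2}\,\phi(r)\le\frac at\,\phi(r)\qquad(t_y\le r\le t^+). \tag{15}
$$

Equality holds at $r=t_y$, and also $R(a)=(a/t)\phi(t)$. Note that $a/t\le\kappa/\tau$.

If $y$ wins, then $a^+=y$. Lemma B.6 and monotonicity of $H$ give $\phi(t_y)\ge\phi(t)-CL$, as required.

Suppose that $a$ wins. Let $s$ be the last visit in $(t,t_y]$, or $s=t$ if there is none. Then $s-t\le t_y-s$. By (V2) and Lemma B.6, for $r\in[t_y,t^+]$,

$$
\phi(r)\le H(r)+CL\le H(s)+CL\le\phi(s)+CL. \tag{16}
$$

The function $\phi(r)=rG(Q(r)/r)$ is convex during the duel, because it is the perspective of a convex function along a line. Applying (16) at $t_y$ gives
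$$\phi(s)-\phi(t)\le\frac{s-t}{t_y-s}\big(\phi(t_y)-\phi(s)\big)\le CL .$$
Hence $\phi(r)\le\phi(t)+CL$ on $[t_y,t^+]$, and (15) proves the first claim.

After a timeout, $G(a^+)=\phi(Mt)/(Mt)\le(\kappa^2+1)/M$. So $R(x)\le\kappa(\kappa^2+1)/M$ for all $x\ge a^+$. Since $R^*\ge c$, a large $M>\kappa$ suffices. ∎

### B.4 Proof of Theorems 5.1 and 5.2

**Length of a round.** Let duel $i$ start at $t_i$ with average $a_i\le\kappa$. Then $t_1=\tau$, and duel $i$ ends by $Mt_i$. From $t_i$ onward $q\ge2a_i$, so $t_k\ge2t_i$ implies $a_k\ge\frac32a_i$. The first such $t_k$ is at most $2Mt_i$. The average can grow by a factor $3/2$ at most $\log_{3/2}\kappa$ times. Steps 2 and 3 therefore last at most $C\tau$.

**Recovery.** By induction and (2), all coordinates are at least $e^{-C\tau}$ when step 1 begins, with $C$ independent of $M'$. While $p=1$ and $z_j<1/2$, the quantity $\log z_j$ grows at rate at least $1/(2\kappa)$, up to the error $E$. For large $M'$, each $z_j$ is therefore at least $1/2$ at some time during the rest.

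From that time until step 1 ends, consumption is at most $4\log\tau$, by (V2). At any moment in this period, apply (2) from the most recent time with $z_j\ge1/2$. This gives $z_j\ge e^{-CL}$, with $C$ independent of $M'$.

If the wait at $p=0$ lasts for time $d$, then (5) and (2) show that $\ell$ rises by at least $(\beta-\alpha)d-CL$. Since $\ell$ starts above $-C\tau$ and stays below $\log U$, we get $d\le C\tau$. The wait ends at a visit, where (V1) applies. This gives the starting state assumed in Appendix B.3.

**Initial candidates.** Let $q^*$ maximize $R$. If $q^*=1$, it is a candidate. Otherwise, let $g$ be a subgradient of $G$ at $q^*$. The quadratic $x(G(q^*)+g(x-q^*))$ lies below $R$ and equals $R^*$ at $q^*$, so its derivative vanishes there. Thus $g=-G(q^*)/q^*$, and
$$R(x)\ge R^*\big(1-(x/q^*-1)^2\big).$$
Some initial candidate is therefore $C/\tau$-optimal.

**Selection.** Suppose a round has $N\ge2$ candidates, and the best of them, $x^\circ$, has $R(x^\circ)\ge R^*/2$. Then $G(x_1)\ge G(x^\circ)>0$. There are $k\le N-1$ duels, so at most $\lfloor k/2\rfloor+1\le\lceil N/2\rceil$ candidates survive.

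By Lemma B.7, $x^\circ$ does not lie beyond a timeout. Hence some winner $w_i$ has $R(w_i)\ge R(x^\circ)-CL/\tau$. If $w_i$ is not retained, then $i$ is even and $i<k$. Now $w_i$ is either $a_i$, the final average of duel $i-1$, or $a_{i+1}$, the initial average of duel $i+1$. The winners of both these duels are retained. Applying Lemma B.7 once more shows that the round loses at most $CL/\tau$.

There are at most $C\log\tau$ rounds, so the total loss is at most $CL\log\tau/\tau$. This is at most $R^*/2$, which closes the induction. The total duration is at most $C\tau\log\tau\le\tau^2$, so for large $M''$ the cutoff is not reached. This proves Theorem 5.2 and, with $E=0$, the first part of Theorem 5.1.

**Regret.** Apply (6) after the last recovery, with $\Lambda=C\log\tau$. Theorem 3.2 gives
$$\mathrm{Reg}_T\le C\Big(\log T+\tau\log\tau+\frac{T\log^2\tau}{\tau}+\frac{T}{\tau^2}\Big).$$
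Substituting $\tau=\sqrt{T\log T}$ completes the proof. ∎

### B.5 Proof of Theorem 5.3

**The family.** Let $b=10^{-5}$. For $|\theta|\le b/2$, take
$$\alpha=1,\quad \beta_1=3,\quad \gamma_1=\delta_1=100,\quad \beta_2=b+\theta,\quad \gamma_2=c_2=\frac3{6+b},\quad \delta_2=1,$$
with all initial values equal to $1/2$. The function $V=\lambda+0.03z_1+\beta_2z_2$ satisfies $V'\le0.8-V$ and $V(0)\le0.8$. Under every schedule, therefore, $\lambda\le4/5$, and consequently $z_1\ge1/5$.

The main step is to show that no schedule amplifies a change in $\theta$ too quickly.

**Lemma B.8.** *Fix a schedule. Let $x=\partial_\theta\ell$, and let $A(t)$ be the time spent in $[0,t]$ with $\lambda<1/8$. Then*
$$|x(t)|\le C(1+A(t)),\qquad \int_0^t\lambda x^2\le C(t+A(t)^2).$$

*Proof.* Put $y_j=\partial_\theta\log z_j$ and $f=uz_2(1+\beta_2y_2)$. The variational equations, with zero initial data, are
$$x'=3uz_1y_1+f,\qquad y_1'=-100(z_1y_1+u\lambda x),\qquad y_2'=-c_2z_2y_2-u\lambda x .$$

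*Change of variables.* Define $\rho$ by $\rho(0)=0$ and
$$\rho'=-k\rho+100u\lambda,\qquad k=(100-3u\rho)z_1 .$$
At $\rho=5$ the derivative is at most $-85+80$. So $\rho\in[0,5]$ and $k\in[17,100]$. As $\ell'\ge-1$, we have $(\rho/\lambda)'\le100-16\rho/\lambda$, so $\rho/\lambda\le7$. With $v=y_1+\rho x$ and $d=3uz_1\rho$, substitution gives
$$x'=-d\,x+3uz_1v+f,\qquad v'=-kv+\rho f .$$

*Damping.* Since $u\rho\le2d$,
$$(\rho^2/\lambda)'=200u\rho-(2k+\ell')\rho^2/\lambda\le400d-32\rho^2/\lambda .$$
Since $B\le4$ and $u\lambda\le\rho+\rho'/100$,
$$\lambda=Bu\lambda-\lambda'\le4\rho+(\rho/25-\lambda)'\le\lambda/2+8\rho^2/\lambda+(\rho/25-\lambda)' .$$
Together these give
$$d\ge\frac\lambda{200}+\vartheta',\qquad\text{where }\ \vartheta=\frac1{100}\Big(\lambda+\frac{\rho^2}{4\lambda}-\frac\rho{25}\Big)\in[0,0.1].$$

*A Lyapunov function.* Let $X=e^\vartheta|x|$. Then
$$X'\le-\frac{\lambda X}{200}+6|v|+2|f|,\qquad |v|'\le-17|v|+5|f|,\qquad |y_2|'\le-c_2z_2|y_2|+\lambda X .$$
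Put $\eta=1/400$, $W=X+|v|+\eta|y_2|$ and $P=\lambda X+|v|+\eta z_2|y_2|$. Using $|f|\le z_2(1+\beta_2|y_2|)$ and $\eta c_2-7\beta_2\ge\eta^2$, we obtain
$$W'\le7z_2-\eta P,\qquad P\ge\lambda z_2W,\qquad WP\ge\lambda x^2 .$$
Thus $W'\le7$ always, and $W'\le0$ when $\lambda\ge1/8$ and $W\ge56/\eta$. Hence $W\le56/\eta+7A$, which proves the first claim. Also,
$$(W^2/2)'+\frac\eta2WP\le z_2\Big(7W-\frac\eta2\lambda W^2\Big).$$
The right side is at most $C$ when $\lambda\ge1/8$, and at most $C(1+A)$ otherwise. Integrating proves the second claim. ∎

**Indistinguishability.** Use subscripts $\pm$ for $\theta=\pm\varepsilon$. Suppose a schedule spends at most $K$ time in $[0,t]$ with $\lambda_+<1/4$, and that $\varepsilon(1+K)$ is below a small constant.

Decrease $\theta$ from $\varepsilon$ to $-\varepsilon$. As long as $\sup_{[0,t]}|\ell_\theta-\ell_+|\le\log2$, Lemma B.8 applies with $A\le K$. It bounds this supremum by $C\varepsilon(1+K)<\log2$, so by continuity the condition never fails. Integrating in $\theta$ and using Cauchy–Schwarz gives

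$$
\sup_{[0,t]}|\ell_+-\ell_-|\le C\varepsilon(1+K),\qquad \int_0^t\lambda_+(\ell_+-\ell_-)^2\le C\varepsilon^2(t+K^2). \tag{17}
$$

Since $|\ell_+-\ell_-|\le1$, the second integrand bounds the integrand in (3).

**Separated optima.** For this family,
$$Y_\theta(m)=3m(1-m)_++(b+\theta)m(1-m/c_2)_+ .$$
On $[0,1]$, $Y_0$ is the maximum of two parabolas of equal height $3/4$. Their peaks are at
$$m_+=\frac{3}{6+2b}<c_2<m_-=\frac12 .$$
Since $G(1)=2/3$, we have $R^*_\theta=\max_{m\ge0}Y_\theta(m)\ge3/4$.

Let $\omega=(c_2-m_+)/10$. Changing $\theta$ from $0$ to $\pm\varepsilon$ changes $Y$ by at most $\varepsilon$ everywhere, and not at all on $[c_2,\infty)$. Within distance $\omega$ of $m_+$, it raises or lowers $Y$, respectively, by at least $c\varepsilon$. For small $\varepsilon$ it follows that

$$
R^*_\pm-Y_\pm(m)\ge c\varepsilon\qquad\text{whenever }|m-m_\pm|>\omega. \tag{18}
$$

Below, $\mu$ is a small constant, and $C,c$ do not depend on it.

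**Part 2.** Take $\varepsilon=\mu/(K+\sqrt S)$. By (3) and (17), $\mathrm{KL}\le C\mu^2$, so the total variation distance is at most $1/2$.

Since $|D_+-D_-|\le2\varepsilon$, the Lipschitz bound gives $|G_+-G_-|\le C\varepsilon$ on $[1,\infty)$. As $R=Y\circ G$, (18) shows that every $q$ loses at least $c\varepsilon$ on one of the two users. One user therefore suffers this loss with probability at least $1/4$.

**Part 1.** Take $\varepsilon=\mu/\sqrt T$, $K=\sqrt T$ and $\Delta_0=\mu^2\sqrt T$, with $T$ large. For a schedule, let $\Delta_\pm=TR_\pm^*-\int_0^T\lambda_\pm$. If $\Delta_\pm\le\Delta_0$ for one of the users, then (8) gives, for that user,

$$
\int_0^T\big(R_\pm^*-Y_\pm(m)\big)+3\int_0^T(z_1-\zeta_1)^2\le2\Delta_0. \tag{19}
$$

By (18), $|m-m_\pm|\le\omega$ outside a set of measure $C\mu T$. Hence

$$
|H_\pm(T)/T-m_\pm|\le2\omega. \tag{20}
$$

Suppose $\Delta_+\le\Delta_0$, and consider user $+$. When $|m-1/2|>0.05$, we have $R^*-Y(m)\ge c$. So (19) implies that $z_1\in[0.4,0.6]$ outside a set of measure $C\Delta_0$.

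The function $V_1=\lambda+0.03z_1$ satisfies $V_1'\ge-V_1+3z_1(1-z_1)$. While $V_1<1/2$, its derivative is at least $-1/2$, and it is at least $0.22$ when $z_1\in[0.4,0.6]$. Integrating the derivative of $\min(V_1,1/2)$ shows that $V_1<1/2$ for at most $C(1+\Delta_0)<K$ time. In particular, $\lambda_+<1/4$ for less than $K$ time.

Now (17) gives $|\log(H_+(T)/H_-(T))|\le C\mu$. Since $m_--m_+>10\omega$, (20) cannot hold for both users. Thus $\Delta_+\le\Delta_0$ implies $\Delta_->\Delta_0$.

Finally, fix a policy. Both $\lambda_+$ and $\lambda_-$ are functions of its realized schedule. Let $\sigma$ be the first time at which the time spent with $\lambda_+<1/4$ reaches $K$, capped at $T$. The event $\mathcal A=\{\Delta_+\le\Delta_0\}$ is contained in $\{\sigma=T\}$, so it is determined by the history up to $\sigma$. By (3) and (17), this history has $\mathrm{KL}\le C\mu^2$. Hence $\mathbb P_+(\mathcal A^c)+\mathbb P_-(\mathcal A)\ge1/2$.

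Pathwise regret is nonnegative, and by Theorem 3.2 it is at least $\Delta_\pm-C$. One of the two users therefore has $\mathrm{Reg}_T\ge(\Delta_0-C)/4$. ∎

### B.6 Proof of Proposition 5.4

Let $N=\lceil12S^{1/5}\rceil$, $d=1/(4N)$, and $q_i=1+id$ for $0\le i\le2N$. The secant of $1/q$ through $x$ and $y$ is $s_{x,y}(q)=(x+y-q)/(xy)$, and
$$\max_q\,q\,s_{x,y}(q)=1+\frac{(y-x)^2}{4xy}.$$
Define
$$G_0=\max\{0,\ s_{q_0,q_1},\dots,s_{q_{2N-1},q_{2N}}\},\qquad G_k=\max\{G_0,\ s_{q_{2k-2},q_{2k}}\}\quad(1\le k\le N).$$

Each of these curves belongs to a user in $\Theta_{100}$. Its inverse $D$, extended by zero, is convex and piecewise linear. It has $D(0)=3-d$ and at most $2N$ kinks $c_j\in[2/3,2]$. Take $\beta_j$ to be $c_j$ times the jump in slope at $c_j$. Set $\alpha=\delta_j=1$ and $\gamma_j=c_j$, with all initial values equal to one.

We have $R_0\le1+d^2/4$ and $R_k^*\ge1+4d^2/9$. The curves $R_0$ and $R_k$ agree outside $J_k=(q_{2k-2},q_{2k})$. On $J_k$, both lie in $[1,1+d^2]$.

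The intervals $J_k$ are disjoint. Under $R_0$, some $k$ therefore has expected time in $J_k$ at most $3S/N$ and also $\mathbb P_0(\hat q\in J_k)\le3/N\le1/4$. By (3), $\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le3Sd^4/N\le1/8$. Thus $\mathbb P_k(\hat q\in J_k)\le1/2$, and the expected loss on user $k$ is at least
$$\frac12\Big(\frac49-\frac14\Big)d^2\ge cS^{-2/5}. \qquad ∎$$
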